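# Robust Contextual Search: from Exponential to Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies contextual search with unreliable feedback. A learner repeatedly guesses the value of an unknown linear function on $\mathbb R^d$, and is told only whether each guess is too high. When $C$ answers are corrupted, the number of guesses with error above $\epsilon$ can be kept to $O(C+d\log(1/\epsilon))$, but the known algorithm takes time exponential in $d$. We show that this bound cannot be attained in polynomial time if noisy sparse parities are hard. We then give a polynomial-time algorithm with bound $O(dC+d\log(d/\epsilon))$. It does not know $C$, and the bound holds for every $\epsilon$ and every horizon at once. The bound persists when each answer is also flipped at random with probability at most a constant below $1/2$. For random flips alone, it is optimal at small $\epsilon$. Under the planted sparse vector conjecture, a coefficient $d^{1/2-o(1)}$ on $C$ is necessary for any efficient algorithm whose other term is nearly linear in $d$.

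## 1 Introduction

Contextual search extends binary search to problems with side information. It has been studied widely as a model of learning from yes-or-no responses (Lobel et al., 2018; Cohen et al., 2020; Liu et al., 2021). The standard example is feature-based pricing. A seller sees the features of a product, posts a price, and observes whether the buyer accepts. The buyer's valuation is never revealed, and the same product may never appear again.

Formally, there is an unknown vector $\theta_\star$ in the unit ball of $\mathbb R^d$. In round $t$, an adversary presents a context $x_t$ in the unit ball, and the learner submits a guess $q_t$ of the value $v_t=\langle x_t,\theta_\star\rangle$. The correct answer is
$$
s_t^\star=\operatorname{sgn}(v_t-q_t),\qquad \operatorname{sgn}(0)=1 .
$$
The $\epsilon$-ball loss counts the inaccurate guesses:
$$
R_T(\epsilon)=\#\{t\le T:\ |q_t-v_t|>\epsilon\}.
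$$
With correct answers, one can keep the convex set of consistent parameters and cut it near its center. A single wrong answer, however, may remove $\theta_\star$ from this set permanently. The usual remedy is to reweight parameters instead of discarding them. The resulting weights are no longer log-concave, and computing with them becomes expensive. This work asks how much robustness is available in polynomial time.

### 1.1 Related Work

For correct answers, Cohen et al. (2020) used the ellipsoid method. Lobel et al. (2018) obtained $R_T(\epsilon)=O(d\log(d/\epsilon))$ in polynomial time, with a nearly matching lower bound. Liu et al. (2021) bounded the absolute loss $\sum_t|q_t-v_t|$ by $O(d\log d)$.

One line of work allows random errors, as in noisy binary search (Karp and Kleinberg, 2007). When answers are flipped with a fixed probability below $1/2$, Liu et al. (2021) achieve absolute loss $\mathrm{poly}(d)$ by keeping weight functions at many scales. We know of no polynomial-time implementation of that method.

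A second line allows $C$ adversarial errors, as in searching with lies (Rivest et al., 1980). Krishnamurthy et al. (2021) introduced this model for contextual search. Their algorithm takes quasi-polynomial time, and its bound is cubic in $d$ and multiplies $C$ by logarithms of $T$ and $1/\epsilon$. Gupta et al. (2025) treat the pricing loss, also with a multiplicative dependence on $C$.

The closest work is that of Paes Leme, Podimata and Schneider (2022). They proved the tight bound
$$
R_T(\epsilon)=O(C+d\log(1/\epsilon)) \tag{1.1}
$$
with an algorithm whose running time is exponential in $d$. Using log-concave densities, they also obtained absolute loss $O(C+d\log T)$ in polynomial time. For the $\epsilon$-ball loss this gives only $O((C+d\log T)/\epsilon)$. Their work leaves open whether (1.1) can be attained efficiently.

Computational barriers are known for related batch problems. These include robust subspace recovery (Hardt and Moitra, 2013) and, in restricted models of computation, robust regression (Adil et al., 2026; Diakonikolas et al., 2026).

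### 1.2 Our Goal and Contributions

Our goal is to decide whether (1.1) is attainable in polynomial time, and to find what can replace it.

On the negative side, assuming hardness of noisy sparse parities, no efficient learner achieves $O(C)+\mathrm{poly}(d,1/\epsilon)$. This holds even if the learner is told $C$ and forms its guesses in an arbitrary way.

On the positive side, we give an efficient learner with bound $O(dC+d\log(d/\epsilon))$ that also tolerates random flips. To our knowledge, it is the first polynomial-time learner whose cost per corruption is independent of both the precision and the horizon. It also appears to be the first to reach the optimal $\epsilon$-ball loss under random flips. For a constant flip rate, its absolute loss is $O(d\log d)$, which is the bound of Liu et al. (2021) for correct answers.

Several ingredients come from earlier work:

- Log-concave densities were brought to this problem by Paes Leme et al. (2022).
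- Our update uses the leaky hinge loss from learning noisy halfspaces (Bylander, 1994; Diakonikolas et al., 2019). Its normalization is in the spirit of rescaled perceptrons (Blum et al., 1998; Dunagan and Vempala, 2008).
- Hierarchies of learners appear in Liu et al. (2021) and Krishnamurthy et al. (2021).
- The polynomial encoding in our first reduction is due to Daniely (2016), who used it for halfspaces. We use the fact that it reproduces the label exactly, so that comparison answers can be simulated.

The new elements are a homogeneous potential on which any answer has a bounded multiplicative effect, and a refinement scheme that removes the need to know $C$ or $\epsilon$.

## 2 Model and Algorithms

### 2.1 Contextual Search with Unreliable Answers

The answer in round $t$ is produced in two steps. First, $s_t^\star$ is flipped at random, which gives $\tilde s_t$. Then the adversary sees $\tilde s_t$ and reports any $s_t\in\{-1,1\}$. The learner observes only $s_t$. The number of corruptions is
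$$
C_T=\#\{t\le T:\ s_t\neq\tilde s_t\}.
$$
It may be random, and it is unknown to the learner. The flip probability is at most $(1-\gamma)/2$ for a known $\gamma\in(0,1]$. The case $\gamma=1$ is the purely adversarial model of (1.1).

For the algorithm we may assume $1/2\le\|x_t\|\le1$. A zero context receives the guess $0$. Any other context can be multiplied by a power of two, and the resulting guess divided by the same number. This preserves the answer and does not increase the error.

### 2.2 Learning at a Single Scale

Let $n=d+1$, and consider the cone
$$
\mathcal K=\{z=(w,\beta)\in\mathbb R^d\times\mathbb R:\ \|w\|\le\beta\}.
$$
The point $(w,\beta)$ represents the parameter $w/\beta$. We write $z_\star=(\theta_\star,1)$.

A *potential* is a convex, positively homogeneous function $F$ on $\mathcal K$ that lies between two positive multiples of $\beta$. The initial potential is $F(z)=\beta$. Put
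$$
\mathcal Z(F)=\int_{\mathcal K}e^{-F(z)}\,dz,
$$
and let $\mathbb E_F$ denote expectation under the log-concave density $e^{-F}/\mathcal Z(F)$ on $\mathcal K$.

For the current context $x$ and a guess $q\in[-1,1]$, define the linear function
$$
g_q(z)=\langle x,w\rangle-q\beta .
$$
Thus $g_q(z_\star)=\langle x,\theta_\star\rangle-q$. We call $p\in[-1,1]$ a *center* of $F$, and $\sigma$ a *spread* of $F$ at $q$, if
$$
|\mathbb E_F g_p|\le\frac{\gamma}{24}\,\mathbb E_F|g_p|,
\qquad
\mathbb E_F|g_q|\le\sigma\le2\,\mathbb E_F|g_q| . \tag{2.1}
$$
Both can be computed by sampling from a convex body. After guessing $q$ and receiving $s$, the learner replaces $F$ by
$$
F^+=F+\frac{\eta}{\sigma}\bigl(\gamma|g_q|-s\,g_q\bigr),\qquad \eta=2^{-15}\gamma, \tag{2.2}
$$
where $\sigma$ is a spread at $q$. The linear term favors parameters that agree with the answer. The absolute value concentrates the density. Its coefficient $\gamma$ is small enough that random flips do not increase $F(z_\star)$ on average.

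### 2.3 The Idea of Guided Refinement

A small spread at the center certifies that the center is accurate, provided that there have not been too many corruptions. The required spread depends on $C_T$ and $\epsilon$. We therefore use levels $k=0,1,2,\dots$, each with the square of the previous precision.

Given $\delta\in(0,1)$, let $\rho_0$ be the largest power of two not exceeding $(2^{-22}\gamma^2\delta/n)^2$. Set
$$
\rho_{k+1}=\rho_k^2,\qquad L_k=\ln(1/\rho_k)=2^kL_0 ,
$$
and fix integers $N_k$ with
$$
2^{20}\,nL_k/\gamma^2\le N_k\le2^{21}\,nL_k/\gamma^2 . \tag{2.3}
$$

A new level knows nothing, so its own guesses would be inaccurate. We confine them to a short interval around the center of the previous level, and call the level *guided*. If this interval contains the true value, the restriction moves guesses toward the truth, and the level needs fewer than $N_k$ updates. A level that exhausts this budget stops trusting its predecessor. It restarts without the restriction and is then called *free*.

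---

**Algorithm 1: Contextual Search by Guided Refinement**

**Input:** $d,\gamma,\delta$. Levels are created when first needed, with $F_k=\beta$. Level $0$ starts free, and all others start guided.

In each round $t$:

1. Receive $x_t$.
2. For $k=0,1,\dots$, compute a center $p_k$ of $F_k$ and a spread $\sigma_k$ at $p_k$. If $\sigma_k\le\rho_k^3$, *pass over* level $k$. Otherwise stop at this $k$.
3. If level $k$ is free, set $q_t=p_k$. If it is guided, let $q_t$ be the point of $[p_{k-1}-\rho_{k-1},\,p_{k-1}+\rho_{k-1}]$ nearest to $p_k$.
4. Compute a spread of $F_k$ at $q_t$. Submit $q_t$, receive $s_t$, and update $F_k$ by (2.2).
5. If level $k$ is guided and has now received $N_k$ updates, reset $F_k=\beta$ and make it free.

---

A guided guess lies between $p_{k-1}$ and $p_k$, so $q_t\in[-1,1]$ in every round.

## 3 Theoretical Guarantee

Let $\mathcal F_t$ contain everything determined just before the random flip of round $t$. This includes $x_t$, $q_t$ and all coins the learner has used. We work under two conditions.

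**(C1)** The vector $\theta_\star$ is fixed, $\|\theta_\star\|\le1$, and $\|x_t\|\le1$. Contexts and corruptions may depend arbitrarily on the past.

**(C2)** For every $t$, $\Pr(\tilde s_t\ne s_t^\star\mid\mathcal F_t)\le(1-\gamma)/2$.

**Theorem 1 (Polynomial-time search).** *Suppose that (C1) and (C2) hold. There is a universal constant $K$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$ and all $\epsilon\in(0,1]$,*
$$
R_T(\epsilon)\le K\left(\frac{d}{\gamma^2}\ln\frac{2d}{\gamma\delta\epsilon}+\frac{d\,C_T}{\gamma}\right), \tag{3.1}
$$
$$
\sum_{t\le T}|q_t-v_t|\le K\left(\frac{d}{\gamma^2}\ln\frac{2d}{\gamma\delta}+\frac{d\,C_T}{\gamma}\right). \tag{3.2}
$$
*Round $t$ takes time polynomial in $d$, $t$, $1/\gamma$, $\log(1/\delta)$ and the bit length of the input.*

The first term of (3.1) cannot be improved, even with unlimited computation. This follows from a standard information argument, which we include for completeness.

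**Proposition 1 (Random flips).** *Suppose that $M=\lfloor1/(3\epsilon\sqrt d)\rfloor\ge\max\{e^8,\gamma^{-8}\}$. Let answers be flipped independently with probability $(1-\gamma)/2$, with no corruptions. For every learner there are $\theta_\star$, $T$ and contexts such that $R_T(\epsilon)\ge d\ln M/(64\gamma^2)$ with probability at least $1/3$.*

For constant $\delta$ and $C_T=0$, the two bounds agree up to a constant whenever $\epsilon\le(\gamma/(2d))^{16}$.

We turn to the coefficient of $C_T$. An *efficient $(\alpha,B)$-learner* is a randomized algorithm that is given $d,\epsilon,T,C$ and has two properties:

- Its running time is polynomial in $d$, $T$ and the bit length of the input.
- With no random flips and at most $C$ corruptions, it achieves $R_T(\epsilon)\le\alpha C+B$ with probability at least $2/3$.

A bound in expectation implies such a guarantee, up to a factor of three. We use two hypotheses from average-case complexity. Each says that no polynomial-time algorithm distinguishes a null case from a planted case with constant advantage.

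**(H1) Noisy sparse parities.** There are constants $\nu<1/2$ and $c>0$ such that the following problem is hard for every sufficiently large fixed $r$. The input is $\lfloor m^{cr}\rfloor$ pairs $(I,\ell)$, where the sets $I$ are independent uniform $r$-subsets of $\{1,\dots,m\}$. In the null case, the labels $\ell$ are independent uniform signs. In the planted case, $\ell=\prod_{i\in I}\xi_i$ for a hidden uniform $\xi\in\{-1,1\}^m$, flipped independently with probability $\nu$.

**(H2) Planted sparse vector.** The following problem is hard for all constants $a>0$ and $b>1$ with $2a+b<2$. The input is $T=\lceil d^b\rceil$ vectors $G_t\in\mathbb R^d$, readable to any polynomial number of bits. In the null case, they are independent $N(0,I_d)$. In the planted case, there is a hidden uniform unit vector $u$, and $G_t=G_t'+\psi_tu$. Given $u$, all terms are independent and $G_t'\sim N(0,I_d-uu^{\rm T})$. The coefficient $\psi_t$ is $N(0,d^a)$ with probability $d^{-a}$ and zero otherwise.

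Hypothesis (H1) is in the line of Feige (2002) and Alekhnovich (2003). It is supported by sum-of-squares lower bounds up to about $m^{r/2}$ equations (Kothari et al., 2017).

The problem in (H2) is studied by Barak et al. (2014) and Mao and Wein (2021), and $2a+b=2$ is the threshold of the known algorithms. Mao and Wein prove a matching low-degree lower bound when the nonzero coefficients have equal magnitude. We take them to be Gaussian because lattice methods solve the discrete case (Zadik et al., 2022).

**Theorem 2 (Computational cost of corruptions).**

*(i) Under (H1), there is no efficient $(\alpha,B)$-learner with $\alpha$ constant and $B$ polynomial in $d$ and $1/\epsilon$. In particular, (1.1) is not attainable in polynomial time.*

*(ii) Under (H2), let $a\ge0$ and $b\ge1$ satisfy $2a+b<2$. Then there is no efficient $(\alpha,B)$-learner with $\alpha=O(d^a)$ and $B=d^b\,\mathrm{polylog}(d/\epsilon)$.*

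Part (ii) with $b=1$ shows that the coefficient of $C_T$ in (3.1) must grow polynomially with $d$.

### 3.1 Main Lemma and Proof Outline

For a general log-concave density, $g_q(z_\star)$ may be arbitrarily large compared with the spread. One corrupted update could then do unbounded damage. Homogeneity gives the control that we need.

**Lemma 1.** *For every potential $F$, every linear function $g$ and every $z\in\mathcal K$,*
$$
|g(z)|\le4\,F(z)\,\mathbb E_F|g| .
$$

The lemma is used twice. First, it shows that any update changes $F(z_\star)$ by a factor $1+O(\eta)$. Hence $F(z_\star)$ is at most a supermartingale times $e^{O(\eta C_T)}$. Second, it bounds the error of a center by $4F(z_\star)$ times the spread. A level with $L_k\gtrsim\eta C_T$ is therefore accurate whenever it is passed over.

To count updates, we follow $\ln\mathcal Z(F_k)$. An update at a center lowers it by order $\gamma^2$, whatever the answer. A correctly guided update does so on average. Since updates occur only at spreads above order $\rho_k^3$, the total decrease is $O(nL_k)$. Level $k$ thus handles $O(nL_k/\gamma^2)$ rounds. Inaccurate guesses occur only until $L_k$ exceeds order $\eta C_T+\ln(1/\epsilon)$, and the budgets of these levels form a geometric series.

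For Theorem 2, we turn a planted instance into contexts whose values reveal a random sign in all but a small fraction of rounds. A robust learner must predict most of these signs. In the null case they cannot be predicted, so the learner yields a test.

## 4 Conclusion

Under hardness of noisy sparse parities, the optimal bound for corrupted contextual search cannot be reached in polynomial time. An additive dependence on corruptions is nevertheless achievable, together with the optimal dependence on precision and random noise. Theorem 1 is unconditional, while Theorem 2 rests on the stated hypotheses. We have not determined the best efficient coefficient of $C$. When the other term is nearly linear in $d$, our results place it between $d^{1/2-o(1)}$, under (H2), and $O(d)$. We have made no attempt to optimize the constants or the running time.

## A Proofs

### A.1 One Update

**Proof of Lemma 1.** The case $z=0$ is trivial, so by homogeneity assume $F(z)=1$. We have $\mathcal K+z\subset\mathcal K$. Convexity and homogeneity give $F(y+z)\le F(y)+1$ for $y\in\mathcal K$. Therefore
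$$
\mathbb E_F|g|\ge\frac1{\mathcal Z(F)}\int_{\mathcal K}|g(y+z)|\,e^{-F(y+z)}dy\ge e^{-1}\bigl(|g(z)|-\mathbb E_F|g|\bigr).
$$
Thus $|g(z)|\le(1+e)\,\mathbb E_F|g|$. ∎

We use the lemma of Borell (1974). If $\mu$ is a log-concave probability measure and $A$ is a symmetric convex set with $\mu(A)=a>1/2$, then
$$
1-\mu(tA)\le a\left(\frac{1-a}{a}\right)^{(t+1)/2}\qquad(t>1).
$$
For a nonzero linear $g$, take $A=\{|g|\le4\mathbb E|g|\}$. Markov's inequality gives $a\ge3/4$. It follows that $\Pr(|g|>y\,\mathbb E|g|)\le2e^{-y/8}$ for all $y\ge0$. Integrating this tail gives
$$
\mathbb E\exp\left(\frac{|g|}{16\,\mathbb E|g|}\right)\le3. \tag{A.1}
$$

**Lemma 2.** *Let $F$ be a potential with center $p$. Let $q\in[-1,1]$, and let $\sigma$ be a spread at $q$. Put $\omega=(p-q)\,\mathbb E_F\beta/\sigma$. For either answer $s$, the update (2.2) satisfies:*

*(a) $(1-4\eta)F\le F^+\le(1+8\eta)F$, and $F^+$ is a potential;*

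*(b) $\sigma\ge\mathbb E_F|g_p|/3$ and $|\omega|\le2$;*

*(c) $\ln\mathcal Z(F^+)-\ln\mathcal Z(F)\le\eta s\omega-\eta\gamma/4$.*

**Proof.** Lemma 1 gives $|g_q|/\sigma\le4F$, which yields the inequalities in (a). The term added in (2.2) is convex and positively homogeneous, so $F^+$ is a potential.

Write $\mathbb E=\mathbb E_F$. Since $g_q=g_p+(p-q)\beta$ and $\beta\ge0$,
$$
\mathbb E|g_p|\le\mathbb E|g_q|+|p-q|\,\mathbb E\beta
=\mathbb E|g_q|+|\mathbb Eg_q-\mathbb Eg_p|
\le2\,\mathbb E|g_q|+\tfrac1{24}\mathbb E|g_p| .
$$
Hence $\mathbb E|g_p|\le3\,\mathbb E|g_q|\le3\sigma$. Put $U=g_q/\sigma$, so that $1/2\le\mathbb E|U|\le1$. Then
$$
|\mathbb EU-\omega|=|\mathbb Eg_p|/\sigma\le\gamma/8 .
$$
In particular $|\omega|\le2$, which proves (b).

For (c), we have $\mathcal Z(F^+)/\mathcal Z(F)=\mathbb Ee^W$ with $W=\eta(sU-\gamma|U|)$. As $|W|\le2\eta|U|$ and $32\eta\le1$, the exponential series gives
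$$
e^W\le1+W+(32\eta)^2e^{|U|/16}.
$$
By (A.1), the last term has mean at most $3072\eta^2\le\eta\gamma/8$. Therefore
$$
\ln\mathbb Ee^W\le\eta s\omega+\frac{\eta\gamma}8-\frac{\eta\gamma}2+\frac{\eta\gamma}8
=\eta s\omega-\frac{\eta\gamma}4 .\qquad∎
$$

**Lemma 3.** *Let $F$ be obtained from $\beta$ by $j$ updates, and let $1/2\le\|x\|\le1$. Then $\mathbb E_F|g_q|\ge2^{-j-3}$ for every $q$. A center, or a spread at a given $q\in[-1,1]$, can be computed with failure probability $\delta'$ in time polynomial in $d,j,1/\gamma,\log(1/\delta')$ and the bit length of the data. The output has $O(j+\log(2d/\gamma))$ bits.*

**Proof.** Lemma 2(a) gives $2^{-j}\beta\le F\le2^j\beta$. At one of the two points $(\pm x/\|x\|,1)$ we have $|g_q|\ge1/2$. Lemma 1 then gives the lower bound.

The convex body $K_F=\{z\in\mathcal K:F(z)\le1\}$ has an explicit membership test. It contains the ball of radius $2^{-j-2}$ about $(0,2^{-j-1})$, and it lies in the ball of radius $2^{j+1}$ about the origin. Given such data, one can sample within total variation distance $\delta''$ of the uniform law in time polynomial in the dimension, the logarithm of the ratio of radii, and $\log(1/\delta'')$ (Lovász and Vempala, 2006).

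On $\mathcal K$ we have $e^{-F(z)}=\int_0^\infty e^{-a}\mathbf 1[z\in aK_F]\,da$. Thus, for every positively homogeneous $h$,
$$
\mathbb E_Fh=\frac{n+1}{\operatorname{vol}(K_F)}\int_{K_F}h .
$$
This is the mean of $h$ under the uniform law on $(n+1)K_F$, which is log-concave. Let $g$ be a fixed linear function and $\kappa=\gamma/24$. By (A.1) and Bernstein's inequality, $O(\kappa^{-2}\log(2/\delta'))$ samples estimate both $\mathbb E_Fg$ and $\mathbb E_F|g|$ within $\kappa\,\mathbb E_F|g|/8$, except with probability $\delta'/4$. We choose $\delta''$ so that the total sampling error is at most $\delta'/2$.

For a spread, output $3/2$ times the empirical mean of $|g_q|$.

For a center, let $p^\circ=\mathbb E_F\langle x,w\rangle/\mathbb E_F\beta$ and $\sigma^\circ=\mathbb E_F|g_{p^\circ}|$, so that $\mathbb E_Fg_{p^\circ}=0$. Output the empirical ratio $p=\sum_i\langle x,w_i\rangle/\sum_i\beta_i\in[-1,1]$. The difference $p-p^\circ$ is the ratio of the empirical means of $g_{p^\circ}$ and $\beta$. Hence $|p-p^\circ|\,\mathbb E_F\beta\le\kappa\sigma^\circ/4$.

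We have $\sigma^\circ\ge2^{-j-3}$ and $\mathbb E_F\beta\le(n+1)2^j$. Rounding $p$ toward zero to the stated number of bits therefore keeps $|p-p^\circ|\,\mathbb E_F\beta\le\kappa\sigma^\circ/2$. Then $|\mathbb E_Fg_p|\le\kappa\sigma^\circ/2$ and $\mathbb E_F|g_p|\ge\sigma^\circ/2$, so $p$ is a center. The spread has constant relative slack in (2.1) and can be rounded in the same way. ∎

### A.2 Proof of Theorem 1

Give the $i$-th call of Lemma 3 failure probability $\delta/(4i^2)$. These sum to less than $\delta/2$. We analyze the process in which each failed output is replaced by a valid one. It agrees with the actual process with probability at least $1-\delta/2$.

A *run* of a level is its sequence of updates in one mode, guided or free. Every run starts from $F=\beta$, and every level has at most two runs. Let $\omega_t$ be the quantity of Lemma 2 in round $t$. It is $\mathcal F_t$-measurable, and it is zero in a free run.

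**Lemma 4.** *If a run of level $k$ reaches $N_k$ updates, then these updates satisfy $\sum s_t\omega_t\ge\gamma N_k/8$. Consequently, level $k$ is updated at most $2N_k$ times in total.*

**Proof.** Since $L_k\le e^{L_k/2}$ and $2^{22}n/\gamma^2\le e^{L_0/2}$, inequality (2.3) gives $2N_k\le1/\rho_k$.

When level $k$ is updated, $\sigma_k>\rho_k^3$. By (2.1) and Lemma 2(b), the spread used in (2.2) exceeds $\rho_k^3/6$. Also $|g_q|\le2\beta$ on $\mathcal K$. Each update therefore adds at most $24\eta\rho_k^{-3}\beta\le\rho_k^{-3}\beta$ to the potential. After $N_k$ updates,
$$
F\le2N_k\rho_k^{-3}\beta\le\rho_k^{-4}\beta .
$$
Rescaling the cone shows that $\mathcal Z(F)\ge\rho_k^{4n}\mathcal Z(\beta)$. Summing Lemma 2(c), we obtain
$$
-4nL_k\le\eta\sum s_t\omega_t-\eta\gamma N_k/4 .
$$
By (2.3), $\eta\gamma N_k\ge32nL_k$, and the first claim follows.

A free run has $\omega_t=0$, so it never reaches $N_k$ updates. A guided run ends at $N_k$ updates by construction. ∎

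**Lemma 5.** *With probability at least $1-\delta/2$, the following hold for all $k$ and $T$ with $L_k\ge20\eta C_T$.*

*(a) If level $k$ is passed over in a round $t\le T$, then $|p_k-v_t|<\rho_k$ in that round.*

*(b) Level $k+1$ remains guided through round $T$.*

**Proof.** We first define events that do not depend on $T$.

Fix a run of level $k$. At each of its updates, put $u_t=g_{q_t}(z_\star)/(\sigma F(z_\star))$, where $F$ is the potential before the update and $\sigma$ is the spread used. Lemma 1 gives $|u_t|\le4$. The update multiplies $F(z_\star)$ by $1+\eta(\gamma|u_t|-s_tu_t)$.

Let $Y$ be the running product of these factors with $\tilde s_t$ in place of $s_t$. We have $s_t^\star u_t=|u_t|$, so (C2) gives $\mathbb E[\tilde s_tu_t\mid\mathcal F_t]\ge\gamma|u_t|$. Thus $Y$ is a nonnegative supermartingale starting at $1$. By the maximal inequality,
$$
\sup Y<1/\rho_k \tag{A.2}
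$$
except with probability $\rho_k$.

For the guided run of a level $k\ge1$, let $D$ be the running sum of $(\tilde s_t-\mathbb E[\tilde s_t\mid\mathcal F_t])\,\omega_t$ over its updates. There are at most $N_k$ of these. Whether round $t$ is one of them is $\mathcal F_t$-measurable, and each increment has conditional range of length at most $4$. The maximal Azuma–Hoeffding inequality gives
$$
\sup D<\gamma N_k/16 \tag{A.3}
$$
except with probability $\exp(-\gamma^2N_k/2048)\le\rho_k$.

The total failure probability is at most $3\sum_k\rho_k\le6\rho_0\le\delta/2$. Assume from now on that (A.2) and (A.3) hold for all runs, and let $L_k\ge20\eta C_T$.

*(a)* Each factor of $Y$ is at least $1-4\eta$, and a corruption changes it by at most $8\eta$. A corruption therefore multiplies it by at most $e^{10\eta}$. Through round $T$,
$$
F_k(z_\star)\le e^{10\eta C_T}/\rho_k\le\rho_k^{-3/2}.
$$
If level $k$ is passed over, Lemma 1 gives
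$$
|v_t-p_k|=|g_{p_k}(z_\star)|\le4F_k(z_\star)\,\sigma_k\le4\rho_k^{3/2}<\rho_k .
$$

*(b)* Consider a guided update of level $k+1$ in a round $t\le T$. Level $k$ was passed over, so by (a) the value $v_t$ is in the interior of the interval of Step 3. If $\omega_t>0$, then $q_t$ is the right endpoint and $s_t^\star=-1$. If $\omega_t<0$, then $q_t$ is the left endpoint and $s_t^\star=1$. In all cases $\mathbb E[\tilde s_t\mid\mathcal F_t]\,\omega_t\le0$.

A corruption changes $s_t\omega_t$ by at most $4$. If the guided run reached $N_{k+1}$ updates by round $T$, then (A.3) would give
$$
\sum s_t\omega_t<\gamma N_{k+1}/16+4C_T\le\gamma N_{k+1}/8 .
$$
The last step uses $4C_T\le L_k/(5\eta)$ and $\gamma N_{k+1}/16\ge2nL_{k+1}/\eta$. This contradicts Lemma 4. ∎

**Proof of Theorem 1.** Work on the event of Lemma 5, and fix $T$ and $\epsilon$. Let $k_\star$ be the least $k$ with
$$
L_k\ge\max\{20\eta C_T,\ \ln(2/\epsilon)\}.
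$$
Suppose that a round $t\le T$ updates level $k+1$ with $k\ge k_\star$. This level is guided and level $k$ was passed over, so
$$
|q_t-v_t|\le|q_t-p_k|+|p_k-v_t|<2\rho_k\le\epsilon .
$$
Only updates of levels $0,\dots,k_\star$ can therefore count toward the loss. By Lemma 4,
$$
R_T(\epsilon)\le\sum_{k\le k_\star}2N_k\le2^{23}\,nL_{k_\star}/\gamma^2 .
$$
Minimality of $k_\star$ gives $L_{k_\star}\le L_0+40\eta C_T+2\ln(2/\epsilon)$. Since $L_0=O(\ln(2d/(\gamma\delta)))$ and $\eta=2^{-15}\gamma$, this proves (3.1).

For (3.2), use $\sum_{t\le T}|q_t-v_t|=\int_0^2R_T(\epsilon)\,d\epsilon$, with $R_T(\epsilon)\le R_T(1)$ for $\epsilon>1$.

Finally, by Lemma 3, level $k$ can be passed over in round $t$ only if $\rho_k^3\ge2^{-t-3}$. Step 2 thus stops after $O(\log(t+1))$ levels, all with $L_k\le\max\{L_0,t+3\}$. Every stored number has polynomial bit length, and Lemma 3 gives the running time. A clock enforces the same time bound on the event that a sampling call fails. ∎

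### A.3 Proof of Proposition 1

Draw the coordinates of $\theta_\star$ independently and uniformly from $\{3\epsilon,6\epsilon,\dots,3M\epsilon\}$. Then $\|\theta_\star\|\le1$. Let $j=\lfloor\ln M/(8\gamma^2)\rfloor$. The assumption on $M$ gives $\ln M/(16\gamma^2)\le j\le\sqrt M$. Present each standard basis vector for $j$ consecutive rounds, so that $T=dj$.

Consider one block, and condition on the learner's coins and on the earlier blocks. The binary symmetric channel has capacity at most $\gamma^2$ nats. The answers in the block therefore carry at most $j\gamma^2$ nats about the current coordinate. They determine the $j$ guesses, which are within $\epsilon$ of at most $j$ grid points. By Fano's inequality for lists, some guess is accurate with probability at most
$$
\frac{j\gamma^2+\ln2}{\ln(M/j)}\le\frac14+\frac{2\ln2}{\ln M}\le\frac12 .
$$
Hence $\mathbb ER_T(\epsilon)\ge T/2$. As $R_T(\epsilon)\le T$, we have $R_T(\epsilon)\ge T/4$ with probability at least $1/3$. The same then holds for some fixed $\theta_\star$. ∎

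### A.4 Proof of Theorem 2

Both parts use the same test. From its input and independent uniform signs $y_1,\dots,y_T$, it builds contexts $x_t$ and targets
$$
\hat v_t=\lambda y_t+\zeta/2 .
$$
Here $\lambda>0$, and $\zeta$ is independent of the input and the signs. The test runs the learner with $\epsilon=\lambda/4$ and answers $\operatorname{sgn}(\hat v_t-q_t)$. A round is a *miss* if $|q_t-\hat v_t|>2\epsilon$. The test reports "planted" if there are at most $T/4$ misses. It reports "null" otherwise, and also if a context leaves the unit ball or the learner exceeds its time bound.

We use two observations.

*Null case.* A round that is not a miss identifies $y_t$. Suppose that, given $\zeta$ and the earlier rounds, no rule guesses $y_t$ from $x_t$ with probability above $2/3$. Then each round is a miss with conditional probability at least $1/3$. By Azuma's inequality, the test reports "planted" with probability $o(1)$ as $T\to\infty$.

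*Planted case.* Suppose that some $\theta_\star$ in the unit ball satisfies $|v_t-\hat v_t|\le\epsilon$ outside a set $E$ of at most $C$ rounds. Consider the adversary that answers $\operatorname{sgn}(\hat v_t-q_t)$ on $E$ and truthfully elsewhere. Against it, there are at most $(\alpha+1)C+B$ misses with probability at least $2/3$. The test reproduces this game as long as its own answers outside $E$ are truthful.

**Proof of (i).** Choose an integer $b$ such that $B\le(d/\epsilon)^b$ for large $d$ and $\epsilon\le1$. Put $\tau=1/(10(\alpha+1))$. Choose an odd $h$ with
$$
e^{-h(1-2\nu)^2/2}\le\tau/4 .
$$
Then choose $r$ large enough that (H1) applies and $D=\lceil r^{2/3}\rceil$ satisfies
$$
2he^{-D^2/(2r)}\le\tau/4,\qquad 2bhD<cr .
$$
These are constants, and $m\to\infty$.

If $r$ signs have sum $S$, their product is $(-1)^{(r-S)/2}$. Let $P$ be a rational polynomial of degree at most $D$ that takes this value at every integer $S\equiv r\pmod2$ with $|S|\le D$. Let $\mathrm{Maj}$ be the multilinear polynomial computing majority on $\{-1,1\}^h$.

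For round $t$, take $h$ fresh input pairs $(I_j,\ell_j)$ and fresh uniform signs $e_{j,i}$ for $i\in I_j$. In variables $X_1,\dots,X_m$, define
$$
Q_{t,j}(X)=y_t\ell_j\Bigl(\prod_{i\in I_j}e_{j,i}\Bigr)\,P\Bigl(\sum_{i\in I_j}e_{j,i}X_i\Bigr),
\qquad
Q_t=\mathrm{Maj}(Q_{t,1},\dots,Q_{t,h}).
$$
Reduce $Q_t$ using $X_i^2=1$. It is then multilinear of degree at most $hD$. The absolute values of its coefficients sum to at most an integer $A$ that depends only on $r$ and $h$.

Let $d\le(m+1)^{hD}$ be the number of multilinear monomials of degree at most $hD$. Let $x_t\in\mathbb Q^d$ be the coefficient vector of $Q_t/A$, so that $\|x_t\|\le1$. Set
$$
\lambda=\frac1{A\lceil\sqrt d\rceil},\qquad\zeta=0,\qquad T=10d^{2b},\qquad C=\lfloor\tau T\rfloor .
$$
For large $m$ we have $1/\epsilon\le d$, and so $B\le T/10$. The test uses $hT\le m^{cr}$ pairs and runs in polynomial time.

In the null case, $x_t$ depends on $y_t$ only through the products $y_t\ell_j$. These are uniform and independent of $y_t$. The first observation applies.

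In the planted case, let $\theta_\star$ be the vector of all $d$ monomials evaluated at $\xi$, divided by $\lceil\sqrt d\rceil$. Then $\|\theta_\star\|\le1$ and $v_t=\lambda Q_t(\xi)$. Each $\sum_{i\in I_j}e_{j,i}\xi_i$ is a sum of $r$ independent uniform signs. By Hoeffding's inequality, all $h$ sums lie in $[-D,D]$ except with probability $\tau/4$. In that event,
$$
Q_{t,j}(\xi)=y_t\ell_j\prod_{i\in I_j}\xi_i .
$$
This equals $y_t$ if the $j$-th label was not flipped, and $-y_t$ if it was. Most of the $h$ labels are unflipped except with probability $\tau/4$. Thus $v_t=\hat v_t$ with probability at least $1-\tau/2$, independently across rounds given $\xi$.

With probability $1-o(1)$, the set $E=\{t:v_t\ne\hat v_t\}$ therefore has size at most $C$. The answers outside $E$ are truthful, and $(\alpha+1)C+B\le T/5$. The test reports "planted" with probability at least $2/3-o(1)$, contradicting (H1). ∎

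**Proof of (ii).** Choose $a'>a$ and $b'>b$ with $2a'+b'<2$. Take an instance of (H2) with exponents $a',b'$, so that $T=\lceil d^{b'}\rceil$. We run the learner in dimension $d+1$. Let $M=\lceil\sqrt d\rceil$, let $e_1$ be the first standard basis vector, and put
$$
\bar x_t=\left(\frac{G_t+y_te_1/4}{4M},\ \frac12\right),\qquad
\lambda=\frac1{32dM},\qquad C=\lceil2d^{-a'}T\rceil .
$$
Obtain $x_t$ from $\bar x_t$ by rounding each entry of $G_t+y_te_1/4$ down to $O(T)$ binary digits, so that $\|x_t-\bar x_t\|\le4^{-T}/8$. Draw $\zeta$ uniformly from the multiples of $4^{-T}$ in $[0,1/2)$.

In both cases, $\max_t\|G_t\|\le2\sqrt d$ with probability $1-o(1)$. This follows from Gaussian tail bounds, since $a'<1/2$. All contexts then lie in the unit ball.

In the null case, $x_t$ is a function of $G_t+y_te_1/4$. The best rule guesses $y_t$ with probability at most $\Phi(1/4)<2/3$, where $\Phi$ is the standard normal distribution function. The first observation applies.

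In the planted case, let $E=\{t:\psi_t\ne0\}$. With probability $1-o(1)$, we have $|E|\le C$ and $|u_1|\ge1/d$. Then
$$
\theta_\star=\left(\frac{u}{2du_1},\ \zeta\right)
$$
lies in the unit ball. For $t\notin E$ we have $\langle G_t,u\rangle=0$, and hence $\langle\bar x_t,\theta_\star\rangle=\hat v_t$. It follows that $|v_t-\hat v_t|\le4^{-T}/8\le\epsilon$.

An answer outside $E$ can thus be untruthful only if $|q_t-\hat v_t|\le4^{-T}/8$. The hidden offset $\zeta$ makes this unlikely. Fix the input, the signs $y_t$ and the learner's coins. The contexts do not depend on $\zeta$, so the possible guesses form a binary tree with fewer than $2^T$ nodes. The guess at a given node is within $4^{-T}/8$ of its target for at most one of the $4^T/2$ values of $\zeta$. All answers outside $E$ are therefore truthful except with probability $2^{1-T}$.

Finally, $1/\epsilon$ is polynomial in $d$, so $a'>a$ and $b'>b$ give $(\alpha+1)C+B=o(T)$. The test reports "planted" with probability at least $2/3-o(1)$, contradicting (H2). ∎
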